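\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\set}[1]{\lceil #1 \rfloor}
\newcommand{\spn}[1]{\langle #1 \rangle}

\title{Linear Network Coding, Linear Index Coding and Discrete Polymatroids: Two Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A representable discrete polymatroid records the dimensions of the sums of a family of vector subspaces. In this paper, we give short, self-contained proofs of two theorems of Muralidharan and Rajan which relate these objects to linear codes. The first says that the networks with a linear fractional solution over $\F_q$ are those which are \textit{discrete polymatroidal} for some discrete polymatroid representable over $\F_q.$ We obtain the solution from a single left inverse. Here the ranks of the edges are only required to be at most the edge dimension $n.$ The original definition asks that some edge have rank exactly $n.$ We show that this can be arranged in a solvable network precisely when some intermediate edge lies downstream of at least $n$ message symbols.

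The second theorem concerns an index coding problem built from a discrete polymatroid $\D.$ It says that, for $q$ above a number $N(\D),$ the problem has a \textit{perfect linear solution} of dimension $n$ over $\F_q$ if and only if $n\D$ is representable over $\F_q.$ We construct the solution by shrinking subspaces to lines, one at a time, and use no determinants, polynomials or quoted theorems on polymatroids. The proof needs only $q\geq\beta(\D),$ where $\beta(\D)<N(\D)$ is an explicit count of bases. For every $q,$ an example shows that this condition cannot be relaxed to $q\geq\beta(\D)-1.$
\end{abstract}

\section{Background and Related Work}
\label{I}
Dougherty, Freiling and Zeger \cite{DoFrZe} showed that a scalar linear solution makes a network matroidal with respect to a representable matroid. Kim and M\'edard \cite{KiMe} proved the converse. Muralidharan and Rajan \cite[Theorem 1]{MuRa} extended the equivalence to linear Fractional Network Coding (FNC), where messages and edges may have different dimensions, by passing from matroids to discrete polymatroids \cite{Ed,HeHi}. The vector linear case of their theorem was used in \cite{DaRa} to find the message dimensions for which certain networks are solvable.

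For index coding, El Rouayheb, Sprintson and Georghiades \cite[Theorem 12]{RoSpGe} attached to each matroid a problem whose perfect linear solutions correspond to multi-linear representations. In \cite[Theorems 4--6]{MuRa}, this reduction was extended to every discrete polymatroid $\D,$ over fields with more than $N(\D)$ elements. A variant with coded side information was studied in \cite{ThRa}.

The difficulty in this extension is to split each subspace of a representation into pieces, so that many different selections of pieces are independent at once. In \cite{MuRa}, a lemma of Farr\`as, Mart\'i-Farr\'e and Padr\'o \cite[Lemma 6.3]{FaMaPa} handles one selection, and a product of determinants in many indeterminates combines the selections. In the scalar case, and over large enough extension fields, one can instead combine \cite{RoSpGe} with the representation theorem for multipartite matroids in \cite{FaMaPa}. That route leaves the same difficulty inside the quoted theorem.

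The paper is arranged as follows. Sections \ref{II} and \ref{III} give the definitions and prove three standard facts. The network coding theorem is proved in Section \ref{IV} and the index coding theorem in Section \ref{V}. Nothing beyond elementary linear algebra is assumed.

Our contributions are the following:
\begin{itemize}
\item
We prove the network coding theorem of \cite{MuRa} with one left inverse (Theorem \ref{thm_net}). The original proof cuts down the ground set, checks the axioms again, and shows by induction along the network that the messages span the whole representation. These three steps are not needed.
\item
The definition in \cite{MuRa} contains an equality which cannot hold when every intermediate edge has room to spare for all the messages upstream of it. We show that this is the only exception, so that the theorem is obtained in its original wording whenever that wording is valid (Lemma \ref{lem_exact}).
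\item
We prove the index coding theorem of \cite{MuRa} by a greedy choice of vectors (Theorem \ref{thm_index}). One short lemma (Lemma \ref{lem_shrink}) replaces the lemma from \cite{FaMaPa}, the determinants, the count of their degrees and the theorem on non-vanishing polynomials.
\item
The same proof lowers the required field size to $\beta(\D),$ a bound which is attained (Example \ref{ex_sharp}). It gives the matroid case over every finite field, with no separate argument.
\end{itemize}

The proofs are related to earlier work in the following ways:
\begin{itemize}
\item
In the scalar case, \cite{KiMe} adds dummy messages and later removes them. The left inverse is a compact form of that device. The easy direction of Theorem \ref{thm_net} uses the same construction as \cite{DoFrZe,MuRa}.
\item
We describe the index coding problem through Helgason's natural matroid \cite{He}, whose bases and circuits are studied in \cite{BoChFi}. The normal form of a perfect code (Lemma \ref{lem_code}) and the recovery of a representation from it follow \cite{RoSpGe,MuRa}.
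\item
Lemma \ref{lem_shrink} is the tight-set argument for Rado's theorem on independent transversals \cite{Ra}, carried out for several sets together. Serving many constraints by one choice at a time is familiar from multicast coding \cite{Ja} and matrix completion \cite{HaKaMu}. It is used for uniform matroids in \cite[Theorem 11]{KiMe}. The point here is that Rado's condition can itself be the invariant, so no transversal has to be found beforehand.
\end{itemize}

\textbf{\textit{Notations:}}
All fields are finite and all vector spaces are finite dimensional. We write $\set{r}$ for $\{1,\dotso,r\}$ and $\epsilon_{i,r}$ for the $i^{\text{th}}$ unit vector of length $r.$ For a vector $u$ of non-negative integers, $\vert u(A)\vert=\sum_{i\in A}u_i.$ For subspaces $V_i,$ we put $V_A=\sum_{i\in A}V_i,$ with $V_\emptyset=\{0\}.$ For matrices $M_i,$ the matrix $M_A$ is formed by placing the $M_i,$ $i\in A,$ side by side. The column span of $M$ is $\spn{M}.$ Messages are row vectors.

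\section{Discrete Polymatroids and their Natural Matroids}
\label{II}
Section \ref{II A} recalls discrete polymatroids. Section \ref{II B} replaces their vectors by sets.

\subsection{Discrete Polymatroids}
\label{II A}
A set function $\sigma$ is \textit{submodular} if $\sigma(A\cup A')+\sigma(A\cap A')\leq\sigma(A)+\sigma(A')$ for all $A$ and $A'.$

\begin{definition}[\cite{Ed,HeHi}]
Let $\rho:2^{\set{r}}\rightarrow\mathbb{Z}_{\geq0}$ be non-decreasing and submodular, with $\rho(\emptyset)=0.$ The discrete polymatroid with rank function $\rho$ is
$$\D=\{u\in\mathbb{Z}_{\geq0}^r:\vert u(A)\vert\leq\rho(A)\text{ for all }A\subseteq\set{r}\}.$$
It is \textit{representable} over $\F_q$ if some subspaces $V_1,\dotso,V_r$ of a vector space over $\F_q$ satisfy $\dim V_A=\rho(A)$ for all $A.$
\end{definition}

For any subspaces $V_i,$ the map $A\mapsto\dim V_A$ is such a rank function. The discrete polymatroid with rank function $n\rho$ is written $n\D.$ As in \cite{MuRa}, we assume $\rho(\set{r})>0.$

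The \textit{basis vectors} of $\D$ are its maximal vectors in the componentwise order. A vector $u\in\mathbb{Z}^r_{\geq0}\setminus\D$ with $u_i\leq\rho(\{i\})$ for all $i$ is an \textit{excluded vector} \cite{MuRa}.

We use submodularity only through the following standard fact.

\begin{lemma}
\label{lem_tight}
Let $\sigma$ be submodular on the subsets of a finite set $J,$ with $\sigma(\emptyset)=0.$ Let $u\in\mathbb{Z}_{\geq0}^J$ satisfy $\vert u(A)\vert\leq\sigma(A)$ for all $A\subseteq J,$ and call $A$ \textit{tight} if equality holds. Then the union of all tight sets is tight.
\end{lemma}
\begin{IEEEproof}
The empty set is tight. If $A$ and $A'$ are tight, then so is $A\cup A',$ because
\begin{align*}
\sigma(A\cup A')&\leq\sigma(A)+\sigma(A')-\sigma(A\cap A')\\
&\leq\vert u(A)\vert+\vert u(A')\vert-\vert u(A\cap A')\vert,
\end{align*}
and the last expression equals $\vert u(A\cup A')\vert.$
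\end{IEEEproof}

\subsection{Vectors of a Discrete Polymatroid viewed as Sets}
\label{II B}
Take disjoint sets $Y_1,\dotso,Y_r$ with $\vert Y_i\vert=\rho(\{i\}).$ Put $Y_A=\bigcup_{i\in A}Y_i$ and $Y=Y_{\set{r}}.$ The \textit{type} of $T\subseteq Y$ is the vector $(\vert T\cap Y_i\vert)_{i\in\set{r}}.$

\begin{definition}[\cite{He,BoChFi}]
A set $T\subseteq Y$ is \textit{independent} if its type is in $\D,$ i.e., if $\vert T\cap Y_A\vert\leq\rho(A)$ for all $A\subseteq\set{r}.$ A \textit{basis} is a maximal independent set, and a \textit{circuit} is a minimal set which is not independent.
\end{definition}

These are the independent sets, bases and circuits of the natural matroid of $\D.$ Adding or removing an element changes one component of the type by one. Hence the bases are the sets whose types are basis vectors, and the circuits are the sets whose types are minimal excluded vectors.

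\begin{example}
\label{ex_plane}
Let $\D$ be represented by the plane $\F_q^2$ together with $q$ distinct one-dimensional subspaces of it. One $Y_i$ has two elements and the other $q$ have one each. The bases are all the pairs in $Y,$ and the circuits are all the triples.
\end{example}

\begin{lemma}
\label{lem_rank}
Every maximal independent subset $T$ of $Y_A$ has $\rho(A)$ elements. In particular, every basis has $\rho(\set{r})$ elements.
\end{lemma}
\begin{IEEEproof}
Apply Lemma \ref{lem_tight} to $\rho$ and the type $u$ of $T,$ and let $A^*$ be the union of the tight sets. Let $i\in A.$ If $Y_i\subseteq T,$ then $\{i\}$ is tight. Otherwise $u+\epsilon_{i,r}$ violates the inequality for some set, and that set contains $i$ and is tight for $u.$ Thus $A\subseteq A^*,$ and
$\rho(A)\leq\rho(A^*)=\vert u(A^*)\vert=\vert T\vert\leq\rho(A).$
\end{IEEEproof}

\section{Preliminaries on Network Codes and Index Codes}
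\label{III}
In both coding problems, one linear function of the messages has to be computed from another. The usual criterion is the following.

\begin{lemma}
\label{lem_lin}
For matrices $M$ and $P$ with the same number of rows, the following are equivalent: (a) $xM$ is a function of $xP$; (b) $xP=0$ implies $xM=0$; (c) $\spn{M}\subseteq\spn{P}$; (d) $xM$ is a linear function of $xP.$
\end{lemma}
\begin{IEEEproof}
Comparing $x$ with $0$ gives (b) from (a), and taking annihilators gives (c) from (b). By (c), $M=P\Lambda$ for some $\Lambda,$ which is (d). Clearly (d) implies (a).
\end{IEEEproof}

\subsection{Network Coding}
We use the model of \cite{MuRa}. A network is a finite directed acyclic graph with edge set $\mathcal{E}.$ An edge whose initial vertex has no incoming edge is an \textit{input edge}, and the other edges are \textit{intermediate}. The input edges form the set $\mathcal{S}=\set{m},$ and input edge $i$ carries a message $x_i\in\F_q^{k_i}.$ Each vertex may demand some of the messages. The set $In(v)$ consists of the edges entering $v.$ The set $Out(v)$ consists of the intermediate edges leaving $v$ and the input edges whose messages $v$ demands.

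Let $x=[x_1\;\dotso\;x_m]$ and $h=k_1+\dotsb+k_m.$ In a linear code, edge $e$ carries $xM_e.$ The matrix $M_e$ has size $h\times k_e$ if $e\in\mathcal{S},$ and size $h\times n$ otherwise. The code is a \textit{linear $(k_1,\dotso,k_m;n)$-FNC solution} if the input edges carry their messages and each vertex can compute what it sends and demands from what it receives. By Lemma \ref{lem_lin}, this means:
\begin{itemize}
\item[] (N1) $M_{\mathcal{S}}$ is the $h\times h$ identity matrix.
\item[] (N2) $\spn{M_e}\subseteq\spn{M_{In(v)}}$ for every vertex $v$ and every $e\in Out(v).$
\end{itemize}

\subsection{Index Coding}
An index coding problem has a set $Z$ of messages and a set $\mathcal{R}$ of receivers. A receiver $(z,H)$ wants $z\in Z$ and knows the messages in $H\subseteq Z\setminus\{z\}.$ In a linear solution of dimension $n$ and length $c$ over $\F_q,$ the messages lie in $\F_q^n$ and a linear function of them with values in $\F_q^c$ is broadcast. Every receiver $(z,H)$ must recover $z$ linearly from $H$ and the broadcast.

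\begin{definition}[\cite{RoSpGe}]
Let $\mathcal{M}$ be the largest number of receivers which share the same set $H.$ A solution is \textit{perfect} if $c=n\mathcal{M}.$
\end{definition}

\section{Linear Fractional Solutions and Representable Discrete Polymatroids}
\label{IV}
The equivalence is proved in Section \ref{IV A}. Section \ref{IV B} treats the equality which appears in the original definition.

\subsection{From a Representation to a Solution and Back}
\label{IV A}
\begin{definition}
\label{def_dpn}
A network is \textit{$(k_1,\dotso,k_m;n)$-discrete polymatroidal} with respect to $\D$ if some map $f:\mathcal{E}\rightarrow\set{r}$ has these properties:
\begin{itemize}
\item[] (DN1) $f$ is injective on $\mathcal{S}.$
\item[] (DN2) $\sum_{i\in\mathcal{S}}k_i\epsilon_{f(i),r}\in\D.$
\item[] (DN3) $\rho(\{f(i)\})=k_i$ for $i\in\mathcal{S},$ and $\rho(\{f(e)\})\leq n$ for $e\notin\mathcal{S}.$
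\item[] (DN4) $\rho(f(In(v)))=\rho(f(In(v)\cup Out(v)))$ for every vertex $v.$
\end{itemize}
We call $(\D,f)$ \textit{exact} if, in addition, $\rho(\{f(e)\})=n$ for some $e\notin\mathcal{S}.$
\end{definition}

The definition in \cite{MuRa} is the exact version.

\begin{theorem}
\label{thm_net}
A linear $(k_1,\dotso,k_m;n)$-FNC solution over $\F_q$ exists if and only if the network satisfies (DN1)--(DN4) for some map $f$ and some $\D$ representable over $\F_q.$
\end{theorem}
\begin{IEEEproof}
For the `if' part, let $V_1,\dotso,V_r\subseteq\F_q^d$ represent $\D.$ By (DN3), $V_{f(e)}=\spn{P_e}$ for a matrix $P_e$ with $k_e$ columns if $e\in\mathcal{S},$ and $n$ columns otherwise. The matrix $P_{\mathcal{S}}$ has $h$ columns, and its rank is $\rho(f(\mathcal{S}))\geq h$ by (DN2). So it has a left inverse $L.$ Put
$$M_e=LP_e,\qquad e\in\mathcal{E}.$$
Then (N1) holds. By (DN4), $\spn{P_e}\subseteq\spn{P_{In(v)}}$ for $e\in Out(v),$ and applying $L$ gives (N2).

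For the `only if' part, let $\D$ be represented by the subspaces $V_e=\spn{M_e},$ $e\in\mathcal{E},$ and let $f$ be the identity. Then (DN1) is clear, (DN3) follows from (N1) and the sizes of the matrices, and (DN4) is (N2). Finally, (DN2) holds because $\dim V_A\geq\dim V_{A\cap\mathcal{S}}=\sum_{i\in A\cap\mathcal{S}}k_i$ for all $A\subseteq\mathcal{E}.$
\end{IEEEproof}

\subsection{Edges of Rank Exactly $n$}
\label{IV B}
Exactness cannot always be added to the conclusion of the `only if' part.

\begin{example}
\label{ex_path}
Take a path with two edges, whose last vertex demands the only message. Sending $[x_1\;0]$ on the second edge is a linear $(1;2)$-FNC solution. But (DN3) and (DN4) force this edge to have rank at most one, so no pair $(\D,f)$ is exact.
\end{example}

Thus \cite[Theorem 1]{MuRa}, read literally, needs a mild hypothesis, which the next lemma identifies. Say that an input edge $i$ is \textit{upstream} of an intermediate edge $e$ if some directed path starts with $i$ and ends with $e.$ Let $\kappa(e)$ be the sum of $k_i$ over these input edges.

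\begin{lemma}
\label{lem_exact}
Suppose that a linear $(k_1,\dotso,k_m;n)$-FNC solution over $\F_q$ exists. The pair $(\D,f)$ in Theorem \ref{thm_net} can be chosen exact if and only if $\kappa(e)\geq n$ for some intermediate edge $e.$
\end{lemma}
\begin{IEEEproof}
For the `if' part, choose a solution which maximizes $\sum_e\operatorname{rank}M_e.$ If some intermediate edge has rank $n,$ the pair built in Theorem \ref{thm_net} is exact. Suppose that none has. An intermediate edge $e$ leaving $v$ then satisfies $\spn{M_e}=\spn{M_{In(v)}}.$ Otherwise a redundant column of $M_e$ could be replaced by a vector of $\spn{M_{In(v)}}\setminus\spn{M_e},$ which keeps (N1) and (N2) and raises the rank. Hence $\spn{M_e}\supseteq\spn{M_i}$ for each $i$ upstream of $e.$ This gives $\kappa(e)\leq\operatorname{rank}M_e<n$ for all intermediate $e,$ a contradiction.

For the `only if' part, let $V_1,\dotso,V_r$ represent $\D.$ By (DN4) and induction along the acyclic graph, $V_{f(e)}$ lies in the sum of the $V_{f(i)}$ with $i$ upstream of $e.$ Hence $\rho(\{f(e)\})\leq\kappa(e).$
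\end{IEEEproof}

Every intermediate edge has an input edge upstream of it. So the hypothesis is automatic when $k_1=\dotsb=k_m=n,$ provided that the network has an intermediate edge.

\section{Perfect Linear Index Codes and Representable Discrete Polymatroids}
\label{V}
Section \ref{V A} describes the index coding problem and its perfect linear solutions. Section \ref{V B} contains the greedy step, and Section \ref{V C} proves the equivalence.

\subsection{The Index Coding Problem of a Discrete Polymatroid}
\label{V A}
Let $k=\rho(\set{r})$ and let $Y$ be as in Section \ref{II B}. The problem $\mathcal{I}_{\D}(Z,\mathcal{R})$ has the messages $Z=X\cup Y,$ where $X=\{x_1,\dotso,x_k\}$ is disjoint from $Y.$ Its receivers form three sets:
\begin{align*}
R_1&=\{(x_j,B):j\in\set{k},\ B\text{ a basis}\},\\
R_2&=\{(y,C\setminus\{y\}):C\text{ a circuit},\ y\in C\},\\
R_3&=\{(y,X):y\in Y\}.
\end{align*}

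This is the problem defined in \cite[Section V-B]{MuRa}. The set called $S_1(b)$ there is the part of $R_1$ in which $B$ has type $b.$ The set called $S_2(c,j,p)$ is the part of $R_2$ in which $C$ has type $c$ and $y$ is the $p^{\text{th}}$ element of $Y_j.$

The side information $X$ is shared by $\vert Y\vert$ receivers. A set $H\subseteq Y$ is shared by at most $\vert Y\vert-\vert H\vert$ receivers of $R_2,$ together with $k=\vert H\vert$ receivers of $R_1$ if $H$ is a basis. Hence $\mathcal{M}=\vert Y\vert.$

\begin{lemma}
\label{lem_code}
The problem $\mathcal{I}_{\D}(Z,\mathcal{R})$ has a perfect linear solution of dimension $n$ over $\F_q$ if and only if there are subspaces $W_y\subseteq\F_q^{nk},$ $y\in Y,$ each of dimension at most $n,$ such that
\begin{itemize}
\item[] (P1) $W_B=\F_q^{nk}$ for every basis $B,$
\item[] (P2) $W_y\subseteq W_{C\setminus\{y\}}$ for every circuit $C$ and $y\in C.$
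\end{itemize}
\end{lemma}
\begin{IEEEproof}
Let $\xi$ and $\eta$ be the concatenations of the messages in $X$ and in $Y.$ A linear broadcast of length $n\vert Y\vert$ has the form $\xi P+\eta Q$ with $Q$ square. It serves $R_3$ exactly when $Q$ is invertible, and multiplying it by $Q^{-1}$ does not affect decodability. So it suffices to consider the broadcasts
$$(y+\xi G_y)_{y\in Y},$$
where the $G_y$ are arbitrary $nk\times n$ matrices. Put $W_y=\spn{G_y}.$

Let $H\subseteq Y.$ The broadcast and the messages in $H$ all vanish exactly when $y=-\xi G_y$ for all $y\in Y$ and $\xi G_H=0.$ By Lemma \ref{lem_lin}, all of $X$ can be decoded with side information $H$ if and only if $\xi G_H=0$ implies $\xi=0,$ i.e., $W_H=\F_q^{nk}.$ Likewise, $y$ can be decoded if and only if $\xi G_H=0$ implies $\xi G_y=0,$ i.e., $W_y\subseteq W_H.$ Thus serving $R_1$ is (P1), and serving $R_2$ is (P2).
\end{IEEEproof}

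\subsection{Shrinking a Subspace to a Line}
\label{V B}
Let $U_\omega,$ $\omega\in\Omega,$ be finitely many subspaces of a vector space over $\F_q.$ Call $J\subseteq\Omega$ a \textit{Rado set} if $\dim U_K\geq\vert K\vert$ for all $K\subseteq J.$

\begin{lemma}
\label{lem_shrink}
Let $J_1,\dotso,J_t$ be Rado sets which contain $\omega,$ with $t\leq q.$ There is a vector $w\in U_\omega$ such that they all remain Rado sets when $U_\omega$ is replaced by $\spn{w}.$
\end{lemma}
\begin{IEEEproof}
We may assume $t\geq1.$ Call $K\subseteq J_s\setminus\{\omega\}$ tight if $\dim U_K=\vert K\vert.$ By Lemma \ref{lem_tight}, with $u$ the all-ones vector, the union $K_s$ of these tight sets is tight. Since $J_s$ is a Rado set,
$$\dim(U_{K_s}+U_\omega)\geq\vert K_s\vert+1>\dim U_{K_s},$$
so $U_{K_s}\cap U_\omega$ is a proper subspace of $U_\omega.$ With $d=\dim U_\omega,$ these $t$ proper subspaces cover at most $1+t(q^{d-1}-1)<q^d$ vectors. Choose $w\in U_\omega$ outside all of them.

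Let $K\subseteq J_s\setminus\{\omega\}.$ If $K$ is not tight, then $\dim U_K\geq\vert K\vert+1.$ If $K$ is tight, then $U_K\subseteq U_{K_s},$ and so $w\notin U_K.$ In both cases $\dim(U_K+\spn{w})\geq\vert K\vert+1,$ as required.
\end{IEEEproof}

\subsection{Perfect Solvability and Representability}
\label{V C}
\begin{definition}
Let $\beta(\D)$ be the largest number of bases which contain a given element $y,$ where $y$ ranges over the sets $Y_i$ with $\vert Y_i\vert\geq2.$ If there are no such sets, let $\beta(\D)=0.$
\end{definition}

Write $\rho_i=\rho(\{i\}).$ An element of $Y_i$ lies in
$$\sum_{b:\,b_i>0}\binom{\rho_i-1}{b_i-1}\prod_{j\neq i}\binom{\rho_j}{b_j}$$
bases, where $b$ runs over the basis vectors. The number used in \cite{MuRa} is
$$N(\D)=1+\max_{i\in\set{r}}\sum_{b:\,b_i>0}\binom{\rho_i}{b_i-1}\prod_{j\neq i}\binom{\rho_j}{b_j}.$$
Comparing the terms gives $\beta(\D)<N(\D).$ The following theorem therefore contains \cite[Theorems 4 and 6]{MuRa}.

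\begin{theorem}
\label{thm_index}
Let $n\geq1$ and $q\geq\beta(\D).$ The problem $\mathcal{I}_{\D}(Z,\mathcal{R})$ has a perfect linear solution of dimension $n$ over $\F_q$ if and only if $n\D$ is representable over $\F_q.$ The `only if' part holds for every $q.$
\end{theorem}
\begin{IEEEproof}
For the `if' part, let $V_1,\dotso,V_r$ represent $n\D,$ and identify their sum with $\F_q^{nk}.$ Take $\Omega=Y\times\set{n},$ and start with $U_{(y,l)}=V_i$ for $y\in Y_i$ and $l\in\set{n}.$ For every basis $B,$ the set $B\times\set{n}$ is a Rado set. Indeed, if $K\subseteq B\times\set{n}$ and $A$ is the set of those $i$ for which $K$ meets $Y_i\times\set{n},$ then
$$\vert K\vert\leq n\vert B\cap Y_A\vert\leq n\rho(A)=\dim V_A=\dim U_K.$$

Go through the pairs $(y,l)$ with $y\in Y_i$ and $\vert Y_i\vert\geq2,$ in any order. Each lies in at most $\beta(\D)\leq q$ of the sets $B\times\set{n}.$ By Lemma \ref{lem_shrink}, its subspace can be replaced by the span of one of its vectors so that all the sets $B\times\set{n}$ remain Rado sets.

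At the end, put $W_y=U_{\{y\}\times\set{n}}.$ For $y\in Y_i,$ this is a subspace of $V_i.$ Its dimension is at most $n,$ since either it is spanned by $n$ vectors, or $\vert Y_i\vert=1$ and $\dim V_i=n.$ Every independent set $T$ lies in a basis, so
\begin{equation}
\label{eq_lower}
\dim W_T\geq n\vert T\vert.
\end{equation}
This gives (P1). Next, a circuit $C$ satisfies $\vert C\cap Y_A\vert>\rho(A)$ for some $A,$ and $C\subseteq Y_A$ by minimality. For $y\in C,$ \eqref{eq_lower} gives
$$\dim W_C\leq\dim V_A=n\rho(A)\leq n(\vert C\vert-1)\leq\dim W_{C\setminus\{y\}}.$$
So (P2) holds, and Lemma \ref{lem_code} provides the solution.

For the `only if' part, take the subspaces $W_y$ of Lemma \ref{lem_code} and put $V_i=W_{Y_i}.$ Fix $A\subseteq\set{r}$ and a maximal independent subset $T$ of $Y_A.$ For $y\in Y_A\setminus T,$ the set $T\cup\{y\}$ contains a circuit through $y,$ so $W_y\subseteq W_T$ by (P2). Hence $V_A=W_T.$ Extend $T$ to a basis $B.$ By (P1), the $k$ subspaces $W_y,$ $y\in B,$ span $\F_q^{nk},$ so each has dimension $n$ and their sum is direct. By Lemma \ref{lem_rank}, $\dim V_A=n\vert T\vert=n\rho(A).$
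\end{IEEEproof}

The rank of a matrix does not change when the field is extended. This gives the next corollary, which contains \cite[Theorem 5]{MuRa}.

\begin{corollary}
If $n\D$ is representable over $\F_q,$ then $\mathcal{I}_{\D}(Z,\mathcal{R})$ has a perfect linear solution of dimension $n$ over every extension $\F_{q'}$ of $\F_q$ with $q'\geq\beta(\D).$ Hence such a solution exists over some finite field if and only if $n\D$ is representable over some finite field.
\end{corollary}

If $\rho$ is the rank function of a matroid, then $\vert Y_i\vert\leq1$ for all $i,$ and $\beta(\D)=0.$ Specializing Theorem \ref{thm_index} gives the following corollary, which for a matroid without loops is \cite[Theorem 12]{RoSpGe}.

\begin{corollary}
If $\rho$ is the rank function of a matroid, then the equivalence in Theorem \ref{thm_index} holds over every finite field.
\end{corollary}

The next example shows that, for every $q,$ the hypothesis $q\geq\beta(\D)$ cannot be weakened to $q\geq\beta(\D)-1.$

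\begin{example}
\label{ex_sharp}
The discrete polymatroid $\D$ of Example \ref{ex_plane} is representable over $\F_q.$ Its bases are the pairs from a set of $q+2$ elements, so $\beta(\D)=q+1.$ By (P1), a perfect linear solution of dimension one over $\F_q$ would give $q+2$ distinct one-dimensional subspaces of $\F_q^2.$ There are only $q+1,$ so no such solution exists.
\end{example}

\section{Discussion}
Each of the two equivalences of \cite{MuRa} treated here comes from one operation on a representation. For networks, the representation is projected onto the span of the messages. For index coding, copies of its subspaces are shrunk to lines while Rado's condition is maintained. At each step a basis forbids a single proper subspace, and this accounts for the field size $\beta(\D).$ The bound is attained for $n=1$ in Example \ref{ex_sharp}, but we do not claim that it is the best one for each $\D.$ We have not determined whether a smaller general bound holds for a fixed $n\geq2.$

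\end{document}
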